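\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\sv}{\underline{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}

\title{Exact relaxation in infinite convex programming\\ beyond Slater-type conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correa, Hantoute and L\'opez showed that a convex program with countably many constraints has the same value as a reinforced biconjugate relaxation, under Slater and continuity conditions. We compute the value of that relaxation for an arbitrary index set and without any qualification condition. This gives a necessary and sufficient condition for a zero gap, and extends their conclusion to Attouch--Br\'ezis and bounded regularity hypotheses. We also determine when no reinforcement is needed. Suppose that the constraints are defined on a Banach space $X$ and depend upper semicontinuously on an index in a paracompact space $T$. The plain relaxation is exact for all such programs satisfying the Slater and continuity conditions if and only if $X$ is reflexive, or $T$ is compact and $X$ contains no copy of $\ell_1$, or $T$ is compact and scattered.
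\end{abstract}

\noindent\textbf{Keywords:} Infinite convex optimization, biconjugate relaxation, stability, scattered compact spaces, Banach spaces without $\ell_1$, Haar duality.

\smallskip
\noindent\textbf{MSC Classification:} 90C34, 90C25, 49N15, 46B10.

\section{Introduction}

Biconjugation converts a convex program on a Banach space into a weak*-lower semicontinuous program on the bidual, where every bounded minimizing sequence has a cluster point. The generalized solutions obtained in this way are most useful when the optimal value has not dropped. With infinitely many constraints it may drop, even for very regular data.

Let $X$ be a real Banach space, let $T$ be a nonempty set, and let $f_0$ and $f_t$, $t\in T$, be convex functions on $X$. We study the program $(\cP)$ and its \emph{biconjugate relaxation} $(\cP^{**})$:
\[
(\cP)\ \left\{\begin{array}{l}
\inf\ f_0(x)\\
\text{s.t. } f_t(x)\le 0,\ t\in T,\\
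\phantom{\text{s.t. }} x\in X,
\end{array}\right.
\qquad
(\cP^{**})\ \left\{\begin{array}{l}
\inf\ f_0^{**}(z)\\
\text{s.t. } f_t^{**}(z)\le 0,\ t\in T,\\
\phantom{\text{s.t. }} z\in X^{**}.
\end{array}\right.
\]
Optimal values and feasible sets are denoted by $v(\cdot)$ and $F(\cdot)$. Put
\begin{equation}\label{finf}
f:=\sup_{t\in T}f_t,\qquad f_\infty:=\inf_{S\subset T\text{ finite}}\ \sup_{t\in T\setminus S}f_t .
\end{equation}
For $T=\mathbb N$, so that $f_\infty=\limsup_k f_k$, Correa, Hantoute and L\'opez \cite{CHL} introduced the reinforced relaxation
\[
(\cP_\infty^{**})\ \left\{\begin{array}{l}
\inf\ f_0^{**}(z)\\
\text{s.t. } f_t^{**}(z)\le 0,\ t\in T,\\
\phantom{\text{s.t. }} f_\infty^{**}(z)\le 0,\\
\phantom{\text{s.t. }} z\in\overline{\dom f},
\end{array}\right.
\]
where the bar denotes weak* closure in $X^{**}$. Their main result \cite[Theorem~6]{CHL} states that $v(\cP_\infty^{**})=v(\cP)$ if $T$ is countable, $(\cP)$ satisfies the Slater condition, and $f$ is finite and continuous at a point of $\dom f_0$. We improve this theorem in two directions.

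First, we compute $v(\cP_\infty^{**})$ without any of these three hypotheses (Theorem~\ref{main2}). It is the least limiting value of $f_0$ along bounded sequences in $X$ that satisfy the constraints, including the two additional ones, up to uniformly small errors. A necessary and sufficient condition for $v(\cP_\infty^{**})=v(\cP)$ follows. In particular, the theorem of \cite{CHL} holds for every index set in every Banach space, and the domain constraint can be deleted when $f_\infty$ is proper. For lower semicontinuous data, continuity of $f$ can be weakened to a condition of Attouch--Br\'ezis type. For a boundedly regular system and a continuous objective, neither the Slater condition nor continuity of $f$ is needed.

Second, we identify the reason why the reinforcement works, and its exact scope. Adding $f_\infty$ produces an upper semicontinuous family on the one-point compactification of $T$, which is a scattered compact space. We prove (Theorems~\ref{main1} and~\ref{class}) that, for a paracompact Hausdorff space $T$, the plain relaxation $(\cP^{**})$ is exact for all upper semicontinuously indexed programs satisfying the Slater and continuity conditions \emph{if and only if} one of the following holds:
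\begin{itemize}
\item[(a)] $X$ is reflexive;
\item[(b)] $T$ is compact and $X$ contains no isomorphic copy of $\ell_1$;
\item[(c)] $T$ is compact and scattered.
\end{itemize}
The theorem of \cite{CHL} corresponds to the space $\mathbb N\cup\{\infty\}$ in (c). Outside these three cases the gap can be infinite.

The problem is tied to the rule $(\sup_t f_t)^{**}=\sup_t f_t^{**}$ on $X^{**}$. For two functions it was proved under the Attouch--Br\'ezis condition in \cite{FS} (see also \cite{Za08}), and a closedness condition for infinite families is given in \cite{BG}. Compact index sets are treated in \cite[Section~4]{CHL} for concave-like families, a property that we do not assume. The function $f_\infty$ was used in Lagrangian duality in \cite{HKL}, and compactification of the index set was developed for subdifferential calculus in \cite{CHL21}. Our limiting value combines Duffin's subvalue \cite{Du} with the decoupling of variables used in \cite{La,HKLsum}. The geometric ingredients are classical results of Haydon, Rudin, Pe{\l}czy\'nski, Semadeni and James.

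Section~\ref{sec2} fixes notation and states these results. Section~\ref{sec3} establishes the value formulas and their consequences. Section~\ref{sec4} gives a weaker reinforcement, which suffices precisely in spaces without $\ell_1$, and Section~\ref{sec5} deals with Haar duality. In Section~\ref{sec6} we prove the necessity of the alternatives (a)--(c) and give examples. Section~\ref{sec7} summarizes the results.

\section{Notation and preliminary results}\label{sec2}

We regard $X$ as a subspace of $X^{**}$, and write $\theta$ for the zero vector, $B_X$ for the closed unit ball, and $w^{**}$ for the topology $\sigma(X^{**},X^*)$. For $A\subset X$, the symbol $\overline A$ always means the $w^{**}$-closure in $X^{**}$. The indicator and distance functions of $A$ are $\I_A$ and $d(\cdot,A)$. The Banach space of bounded families $(u_t)_{t\in T}\subset X$, with the supremum norm, is $\ell_\infty(T;X)$. We use the conventions $\sup\emptyset=-\infty$ and $0\cdot(+\infty)=+\infty$.

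A function $g:X\to[-\infty,+\infty]$ is convex if its epigraph is convex. We write $\dom g:=[g<+\infty]$ and $g^+:=\max\{g,0\}$. The class of proper convex lower semicontinuous (lsc) functions is $\Gamma_0(X)$, and usc stands for upper semicontinuous. A pair $a=(x^*,\beta)\in X^*\times\R$ is identified with the affine function $a(z):=\langle z,x^*\rangle+\beta$ on $X^{**}$. Thus $g^{**}(z)$ is the supremum of $a(z)$ over the continuous affine minorants $a$ of $g$.

The $w^{**}$-lsc hull of a convex function $g$ is
\[
\overline g(z):=\liminf_{x\to z\ (w^{**}),\ x\in X}g(x),\qquad z\in X^{**}.
\]
If $g$ has a continuous affine minorant, then $\overline g=g^{**}$ by the Fenchel--Moreau theorem. This is so when $g\in\Gamma_0(X)$, and when $g$ is finite and continuous at some point. Otherwise $g^{**}\equiv-\infty$, whereas $\overline g$ equals $-\infty$ on $\overline{\dom g}$ and $+\infty$ elsewhere. In both cases,
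\begin{equation}\label{hull}
[\overline g\le0]=[g^{**}\le0]\cap\overline{\dom g}.
\end{equation}

Throughout the paper, the labels $0$ and $\infty$ are not in $T$, the objective $f_0$ is proper, and $v(\cP)<+\infty$. Constraint functions may take the value $-\infty$, since $f_\infty$ can do so. To cover such functions, \emph{we read $(\cP^{**})$ with $\overline f_t$ in place of $f_t^{**}$}. This changes nothing for data with continuous affine minorants. The value of a relaxation is the same whether its objective is $f_0^{**}$ or $\overline f_0$: if these functions differ, both equal $-\infty$ on the nonempty set $F(\cP)\cap\dom f_0$.

We need two facts from convex duality. If $g:X\to\R$ is convex and continuous and $A\subset X$ is nonempty and convex, Fenchel's duality theorem gives $\inf_Ag=\sup_{x^*\in X^*}(\inf_Ax^*-g^*(x^*))$. Hence
\begin{equation}\label{fenchel}
\inf_A g\le g^{**}(z)\quad\text{for all }z\in\overline A.
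\end{equation}
Next, let $E$ be a Banach space and $\Phi\in\Gamma_0(X\times E)$. If the projection of $\dom\Phi$ on $E$ is absorbing and $m:=\inf_X\Phi(\cdot,\theta)$ is finite, then there is $e^*\in E^*$ such that (\cite[Theorem~2.7.1]{Za02})
\begin{equation}\label{pert}
\Phi(x,e)\ge m+\langle e^*,e\rangle\quad\text{for all }(x,e)\in X\times E.
\end{equation}

A topological space is \emph{scattered} if each of its nonempty subsets has a relatively isolated point. We shall use the following theorems.
\begin{itemize}
\item[(T1)] If a Banach space contains no copy of $\ell_1$, every weak*-compact convex subset of its dual is the norm-closed convex hull of its extreme points \cite[Theorem~3.3]{Ha}.
\item[(T2)] Every Radon probability on a scattered compact Hausdorff space is concentrated on a countable set. Every compact Hausdorff space that is not scattered admits a continuous map onto $[0,1]$ \cite{Ru,PS}.
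\item[(T3)] If $X$ is not reflexive, there are $(x_n)\subset B_X$ and $(x_k^*)\subset B_{X^*}$ such that $\langle x_k^*,x_n\rangle=1/2$ for $k\le n$ and $\langle x_k^*,x_n\rangle=0$ for $k>n$ \cite{Ja}.
\item[(T4)] Every separable Banach space containing a copy of $\ell_1$ admits a bounded linear map onto $C[0,1]$ \cite{Pe}.
\end{itemize}

\section{Relaxation theory without qualification conditions}\label{sec3}

We measure the violation of a constraint by allowing errors both in its argument and in its value:
\[
\rho_t(x):=\inf_{y\in X}\max\{\|x-y\|,\,f_t(y)\},\qquad \rho:=\sup_{t\in T}\rho_t .
\]
These functions are convex and $1$-Lipschitz. Taking $y=x$ or $y\in F(\cP)$ gives
\begin{equation}\label{rho}
0\le\rho_t\le\min\{f_t^+,\ d(\cdot,F(\cP))\}.
\end{equation}

\begin{defi}
A sequence $(x_n)\subset X$ is \emph{asymptotically feasible} for $(\cP)$ if it is bounded and $\rho(x_n)\to0$. The \emph{subvalue} of $(\cP)$ is
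\[
\sv(\cP):=\inf\Big\{\liminf_{n}f_0(x_n):\ (x_n)\text{ is asymptotically feasible}\Big\}.
\]
We call $(\cP)$ \emph{stable} if $\sv(\cP)=v(\cP)$.
\end{defi}

The subvalue always lies between the original and the relaxed values.

\begin{lem}\label{weak}
We have $v(\cP^{**})\le\sv(\cP)\le v(\cP)$.
\end{lem}

\begin{proof}
Constant feasible sequences give the second inequality. For the first one, let $\alpha>\sv(\cP)$. After passing to a subsequence, we have an asymptotically feasible sequence $(x_n)$ with $f_0(x_n)\le\alpha$. It has a $w^{**}$-cluster point $z$, and $\overline f_0(z)\le\alpha$. Given $t\in T$, choose $y_n$ with
\[
\max\{\|x_n-y_n\|,f_t(y_n)\}\le\rho(x_n)+1/n.
\]
Then $z$ is also a cluster point of $(y_n)$, so $\overline f_t(z)\le0$. Hence $v(\cP^{**})\le\alpha$.
\end{proof}

As in \cite{CHL}, the \emph{Slater condition} means that $f(x_0)<0$ for some $x_0\in\dom f_0$. The next proposition lists three sources of stability.

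\begin{prop}\label{suff}
Each of the following conditions implies that $(\cP)$ is stable.
\begin{itemize}
\item[\rm(C1)] The Slater condition holds, and $f$ is finite and continuous at a point of $\dom f_0$.
\item[\rm(C2)] The Slater condition holds, $f_t\in\Gamma_0(X)$ for $t\in T\cup\{0\}$, and $L:=\bigcup_{\lambda>0}\lambda D$ is a closed linear subspace of $\ell_\infty(T;X)$, where
\[
D:=\Big\{u\in\ell_\infty(T;X):\ \sup_{t\in T}f_t(x+u_t)<+\infty\text{ for some }x\in\dom f_0\Big\}.
\]
\item[\rm(C3)] The objective $f_0$ is finite and continuous at a feasible point, and $d(x_n,F(\cP))\to0$ for every asymptotically feasible sequence $(x_n)$.
\end{itemize}
\end{prop}

Condition (C1) is the hypothesis of \cite[Theorem~6]{CHL}. It makes $D$ a neighborhood of the origin, so it implies (C2) for data in $\Gamma_0(X)$. For a single constraint we have $D=\dom f_1-\dom f_0$, and the requirement on $L$ is that of Attouch and Br\'ezis. Condition (C3) expresses bounded regularity of the constraint system.

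\begin{proof}
We may suppose that $v(\cP)$ is finite. Let $(x_n)$ be asymptotically feasible and put $\eps_n:=\rho(x_n)+1/n$. Choose $u^n=(u^n_t)_{t\in T}$ with
\[
\|u_t^n\|\le\eps_n\quad\text{and}\quad f_t(x_n+u_t^n)\le\eps_n,\qquad t\in T.
\]
We must show that $v(\cP)\le\liminf_nf_0(x_n)$.

Assume (C1). Let $x_0$ be a Slater point, and take $y\in\dom f_0$, $\eta>0$ and $M\in\R$ with $f\le M$ on $y+\eta B_X$. Fix $\lambda\in(0,1)$ with $(1-\lambda)f(x_0)+\lambda M<0$, and put $\bar x:=(1-\lambda)x_0+\lambda y\in\dom f_0$. By convexity, there is $\delta>0$ such that $f\le-\delta$ on $\bar x+\delta B_X$. For each $t\in T$,
\[
\frac{\delta x_n+\eps_n\bar x}{\delta+\eps_n}
=\frac{\delta}{\delta+\eps_n}(x_n+u_t^n)+\frac{\eps_n}{\delta+\eps_n}\Big(\bar x-\frac{\delta}{\eps_n}u_t^n\Big),
\]
so the value of $f_t$ at this point is at most $(\delta\eps_n-\eps_n\delta)/(\delta+\eps_n)=0$. The point does not depend on $t$, and is therefore feasible. Consequently,
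\[
v(\cP)\le\frac{\delta f_0(x_n)+\eps_nf_0(\bar x)}{\delta+\eps_n},
\]
and we take lower limits.

Assume (C2). Give $E:=L\times\R$ the maximum norm, and define $\Phi\in\Gamma_0(X\times E)$ by
\[
\Phi(x,u,s):=\begin{cases}f_0(x)&\text{if }f_t(x+u_t)\le s\text{ for all }t\in T,\\+\infty&\text{otherwise.}\end{cases}
\]
Let $(u,s)\in D\times\R$, and take $y\in\dom f_0$ with $M:=\sup_tf_t(y+u_t)<+\infty$. If $x_0$ is a Slater point and $\lambda>0$ is small enough, then
\[
f_t\big((1-\lambda)x_0+\lambda y+\lambda u_t\big)\le(1-\lambda)f(x_0)+\lambda M\le\lambda s,\qquad t\in T.
\]
Thus $\lambda(u,s)$ lies in the projection of $\dom\Phi$ on $E$. Every element of $E$ has a positive multiple in $D\times\R$, so this projection is absorbing, and \eqref{pert} holds with $m=v(\cP)$. Whenever $x_n\in\dom f_0$ we have $u^n\in D$, and hence
\[
f_0(x_n)=\Phi(x_n,u^n,\eps_n)\ge v(\cP)-\|e^*\|\eps_n .
\]
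The required inequality follows.

Assume (C3). Take $\bar x\in F(\cP)$, $\delta>0$ and $M\in\R$ with $f_0\le M$ on $\bar x+\delta B_X$. Choose $y_n\in F(\cP)$ and $\eta_n>\|y_n-x_n\|$ with $\eta_n\to0$. The point
\[
\frac{\delta y_n+\eta_n\bar x}{\delta+\eta_n}
=\frac{\delta}{\delta+\eta_n}x_n+\frac{\eta_n}{\delta+\eta_n}\Big(\bar x+\frac{\delta}{\eta_n}(y_n-x_n)\Big)
\]
is feasible. Therefore $v(\cP)\le(\delta f_0(x_n)+\eta_nM)/(\delta+\eta_n)$, and we take lower limits again.
\end{proof}

We now bring in a topology on the index set.

\begin{defi}
Let $T$ be a Hausdorff space. A family $(f_t)_{t\in T}$, and any program with these constraints, is \emph{usc-indexed} if $t\mapsto f_t(x)$ is usc for every $x\in X$. The pair $(X,T)$ is \emph{admissible} if it satisfies one of the conditions (a), (b), (c) of the Introduction.
\end{defi}

The following lemma is the only step of this section that uses the geometry of $(X,T)$. For countable compact $T$, the claim \eqref{claim} in its proof can also be deduced from the generation theorem of Fonf and Lindenstrauss \cite[Theorem~2.3]{FL}.

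\begin{lem}\label{key}
Let $(X,T)$ be admissible, and let $g_t:X\to\R$, $t\in T$, be a usc-indexed family of convex $1$-Lipschitz functions with $\sup_t|g_t(\theta)|<+\infty$. Then $g:=\sup_tg_t$ satisfies
\[
g^{**}=\sup_{t\in T}g_t^{**}\quad\text{on }X^{**}.
\]
\end{lem}

\begin{proof}
In case (a), all these functions coincide with their biconjugates. So let $T$ be compact. Fix $z\in X^{**}$ and put $\gamma:=\sup_tg_t^{**}(z)$. Only the inequality $g^{**}(z)\le\gamma$ needs a proof.

Set $r:=\|z\|+1$ and $M:=2r+\sup_t|g_t(\theta)|$. Give $W:=B_{X^*}\times[-M,M]$ the weak* topology of $(X\times\R)^*$, and define
\[
K_t:=\{a\in W:\ a\le g_t\text{ on }X\},\qquad G:=\{(t,a)\in T\times W:\ a\in K_t\}.
\]
For each $x\in X$, the function $(t,a)\mapsto g_t(x)-a(x)$ is usc. Hence $G$ is closed in $T\times W$, and so compact. Its projection $K:=\bigcup_tK_t$ is weak*-compact. Let $H\subset W$ be the weak*-closed convex hull of $K$.

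If $x\in rB_X$ and $x^*\in\partial g_t(x)$, then $a:=(x^*,g_t(x)-\langle x^*,x\rangle)$ belongs to $K_t$ and $a(x)=g_t(x)$. Thus
\begin{equation}\label{rep}
\max_{a\in H}a(x)\ge g(x)\quad\text{for all }x\in rB_X.
\end{equation}
We claim that
\begin{equation}\label{claim}
a(z)\le\gamma\quad\text{for all }a\in H.
\end{equation}
This inequality holds on $K$ by the definition of $g_t^{**}$. It therefore holds on the norm-closed convex hull of $K$, and it suffices to show that this hull contains $H$.

In case (b), the space $X\times\R$ contains no copy of $\ell_1$. The extreme points of $H$ belong to $K$ by Milman's theorem, so (T1) gives the claim.

In case (c), associate with each Radon probability $\mu$ on $G$ the weak* integral $a_\mu:=\int_Ga\,d\mu(t,a)$. The map $\mu\mapsto a_\mu$ is affine and weak*-continuous. Its range is thus convex and weak*-compact, and since it contains $K$, it contains $H$. Fix $\mu$. By (T2), the image of $\mu$ on $T$ is concentrated on a countable set $\{t_k\}$. Hence $\mu=\sum_k\lambda_k\mu_k$, where $\lambda_k>0$, $\sum_k\lambda_k=1$, and $\mu_k$ is a Radon probability on $\{t_k\}\times K_{t_k}$. As $K_{t_k}$ is convex and weak*-compact, we have $a_{\mu_k}\in K_{t_k}$. Finally,
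\[
a_\mu=\sum\nolimits_k\lambda_ka_{\mu_k},
\]
and the series converges in norm because $W$ is bounded. This proves \eqref{claim}.

Let $b$ be a continuous affine minorant of $g$. The function $(a,x)\mapsto a(x)-b(x)$ is affine in each variable, and continuous in $a$ on the compact convex set $H$. The minimax theorem \cite{Fan} and \eqref{rep} give
\[
\max_{a\in H}\inf_{x\in rB_X}(a(x)-b(x))=\inf_{x\in rB_X}\max_{a\in H}(a(x)-b(x))\ge0.
\]
So some $a\in H$ satisfies $b\le a$ on $rB_X$. By Goldstine's theorem and \eqref{claim}, $b(z)\le a(z)\le\gamma$. Taking the supremum over $b$ completes the proof.
\end{proof}

The residuals $\rho_t$ are Lipschitz however irregular the $f_t$ may be. Applying the lemma to them yields our first main result.

\begin{theo}\label{main1}
If $(X,T)$ is admissible and $(\cP)$ is usc-indexed, then
\[
v(\cP^{**})=\sv(\cP).
\]
Consequently, $v(\cP^{**})=v(\cP)$ if and only if $(\cP)$ is stable. In particular, there is no gap under any of {\rm(C1)}, {\rm(C2)}, {\rm(C3)}.
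\end{theo}

\begin{proof}
By Lemma~\ref{weak}, it suffices to show that $\sv(\cP)\le\alpha$ whenever $z\in F(\cP^{**})$ and $\overline f_0(z)<\alpha\in\R$.

For each $x$, the function $t\mapsto\rho_t(x)$ is an infimum of usc functions, and hence usc. By \eqref{rho}, the numbers $\rho_t(\theta)$ are bounded, and
\[
\rho_t^{**}(z)=\overline\rho_t(z)\le\max\{\overline f_t(z),0\}=0,\qquad t\in T.
\]
Lemma~\ref{key} gives $\rho^{**}(z)\le0$. Consider the continuous convex function
\[
g(x):=\max\{\rho(x),\ \|x\|-\|z\|\},\qquad x\in X.
\]
The biconjugate of the norm of $X$ is the norm of $X^{**}$. So Lemma~\ref{key}, now with a two-point index set, gives $g^{**}(z)\le0$.

The set $A:=[f_0<\alpha]$ is convex and $z\in\overline A$. By \eqref{fenchel}, there are $x_n\in A$ with $g(x_n)\le1/n$. This sequence is asymptotically feasible, and therefore $\sv(\cP)\le\alpha$. The last assertion follows from Proposition~\ref{suff}.
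\end{proof}

We return to an arbitrary set $T$, with no topology. The function $f_\infty$ in \eqref{finf} is convex, being the infimum of a downward directed family of convex functions, and $f_\infty\le f$. Hence the two programs
\[
(\cQ)\ \left\{\begin{array}{l}
\inf\ f_0(x)\\
\text{s.t. } f_t(x)\le 0,\ t\in T\cup\{\infty\},
\end{array}\right.
\qquad
(\cP_\infty)\ \left\{\begin{array}{l}
\inf\ f_0(x)\\
\text{s.t. } f_t(x)\le 0,\ t\in T\cup\{\infty\},\\
\phantom{\text{s.t. }} \I_{\dom f}(x)\le0,
\end{array}\right.
\]
have the same feasible set and value as $(\cP)$. Since $\dom f\subset\dom f_t$ for all $t\in T\cup\{\infty\}$, relation \eqref{hull} shows that the relaxation of $(\cP_\infty)$ is precisely the problem $(\cP_\infty^{**})$ of the Introduction. If $\rho_\infty$ denotes the residual of $f_\infty$, a bounded sequence is asymptotically feasible for $(\cP_\infty)$ exactly when
\begin{equation}\label{asy}
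\rho(x_n)\to0,\qquad\rho_\infty(x_n)\to0,\qquad d(x_n,\dom f)\to0.
\end{equation}

\begin{theo}\label{main2}
For every Banach space $X$ and every index set $T$,
\begin{equation}\label{chain}
\sv(\cP)\le v(\cQ^{**})\le v(\cP_\infty^{**})=\sv(\cP_\infty)\le v(\cP).
\end{equation}
Consequently:
\begin{itemize}
\item[\rm(i)] $v(\cP_\infty^{**})=v(\cP)$ if and only if $\liminf_nf_0(x_n)\ge v(\cP)$ for every bounded sequence satisfying \eqref{asy}.
\item[\rm(ii)] If $(\cP)$ is stable, in particular under any of {\rm(C1)}, {\rm(C2)}, {\rm(C3)}, then
\[
v(\cQ^{**})=v(\cP_\infty^{**})=v(\cP).
\]
\end{itemize}
\end{theo}

\begin{proof}
Topologize $T\cup\{\infty\}$ so that the points of $T$ are isolated and the neighborhoods of $\infty$ are the cofinite sets containing it. This space is compact, Hausdorff and scattered. If $f_\infty(x)<\alpha$, then $f_t(x)<\alpha$ for all but finitely many $t$. Hence $(\cQ)$ is usc-indexed. So is $(\cP_\infty)$, on the scattered compact space obtained by adding one more isolated point. Theorem~\ref{main1} gives
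\[
v(\cQ^{**})=\sv(\cQ)\quad\text{and}\quad v(\cP_\infty^{**})=\sv(\cP_\infty).
\]
Adding constraints can only shrink the class of asymptotically feasible sequences. Thus
\[
\sv(\cP)\le\sv(\cQ)\le\sv(\cP_\infty)\le v(\cP_\infty)=v(\cP),
\]
which proves \eqref{chain}. Assertions (i) and (ii) follow from \eqref{chain} and Proposition~\ref{suff}.
\end{proof}

\begin{rem}
Suppose that the $f_t$ are proper and (C1) holds. Then $f$ and all the $f_t$ are continuous at a common point, and so is $f_\infty$ if it is proper. In that case $(\cQ^{**})$ is just $(\cP_\infty^{**})$ without its domain constraint. In \cite{CHL} this constraint is written with the $w^{**}$-closure of $\dom f^{**}$, which equals $\overline{\dom f}$ because $f^{**}=\overline f$. So Theorem~\ref{main2}(ii) contains \cite[Theorem~6]{CHL}. Our argument is independent of the one given there. In particular, it avoids the use on the closure of $\dom f^{**}$ of the series rule \cite[Lemma~5]{CHL}, which is established only on $\dom f^{**}$.
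\end{rem}

Under the conditions of Proposition~\ref{suff}, the relaxations also recover the lsc hull of the constrained objective.

\begin{cor}\label{env}
Assume that $f_0$ has a continuous affine minorant and that one of {\rm(C1)--(C3)} holds. Let $Z$ be $F(\cQ^{**})$ or $F(\cP_\infty^{**})$. Then
\[
(f_0+\I_{F(\cP)})^{**}=f_0^{**}+\I_Z,
\]
and every minimizer of $f_0^{**}$ on $Z$ is the $w^{**}$-limit of a minimizing net of feasible points of $(\cP)$. If $(X,T)$ is admissible and $(\cP)$ is usc-indexed, the same is true for $Z=F(\cP^{**})$.
\end{cor}

\begin{proof}
Put $h:=f_0+\I_{F(\cP)}$ and $\psi:=f_0^{**}+\I_Z$. The function $\psi$ is proper, convex and $w^{**}$-lsc. Conditions (C1)--(C3) are unaffected when $f_0$ is replaced by $f_0-x^*$ with $x^*\in X^*$. So Theorem~\ref{main2}, or Theorem~\ref{main1} in the last case, gives
\[
\sup_{z\in X^{**}}(\langle z,x^*\rangle-\psi(z))=h^*(x^*)\quad\text{for all }x^*\in X^*.
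\]
The Fenchel--Moreau theorem for the pair $(X^{**},X^*)$ yields $\psi=h^{**}=\overline h$. A minimizer $z$ of $\psi$ satisfies $\overline h(z)=v(\cP)$, and the definition of $\overline h$ provides the required net.
\end{proof}

We close the section with an extension of \cite[Theorem~9]{CHL}.

\begin{cor}\label{suprule}
Let $f_t$, $t\in T$, be proper convex functions whose supremum $f$ is finite and continuous at some point. Then
\[
f^{**}=\max\Big\{\sup_{t\in T}f_t^{**},\ \overline f_\infty\Big\}.
\]
If $(X,T)$ is admissible and the family is usc-indexed, then $f^{**}=\sup_{t\in T}f_t^{**}$.
\end{cor}

\begin{proof}
Here $\overline f=f^{**}$ and $\overline f_t=f_t^{**}$ for $t\in T$. Let $\varphi$ be the right-hand side of the formula under consideration. Clearly $\varphi\le f^{**}$. Suppose that $\varphi(z)\le\alpha\in\R$, and fix $x^*\in X^*$. The program
\[
\inf\{s-\langle x^*,x\rangle:\ f_t(x)-s\le0,\ t\in T\}
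\]
on $X\times\R$ satisfies (C1) and has value $-f^*(x^*)$. The point $(z,\alpha)$ is feasible for its relaxation $(\cQ^{**})$ in the first case, and for its plain relaxation in the second. In the second case $(X\times\R,T)$ is admissible. Theorems~\ref{main2} and~\ref{main1} therefore give $-f^*(x^*)\le\alpha-\langle z,x^*\rangle$. Since $x^*$ is arbitrary, $f^{**}(z)\le\alpha$.
\end{proof}

\section{Spaces without copies of $\ell_1$}\label{sec4}

The function $f_\infty$ is usually nonlinear even when $(\cP)$ is a linear program. In this section we replace it by the pointwise cluster functions of the family.

Let $T$ be an arbitrary set and let $\beta T$ be the compact Hausdorff space of ultrafilters on $T$. For $\cU\in\beta T$, the function
\[
f_{\cU}(x):=\lim_{t\to\cU}f_t(x)\in[-\infty,+\infty],\qquad x\in X,
\]
is convex. Consider the relaxation
\[
(\cP_\beta^{**})\ \left\{\begin{array}{l}
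\inf\ f_0^{**}(z)\\
\text{s.t. } \overline f_{\cU}(z)\le 0,\ \cU\in\beta T.
\end{array}\right.
\]
Principal ultrafilters give back the functions $f_t$, while $f_{\cU}\le f_\infty$ for all the others. Hence
\[
v(\cP^{**})\le v(\cP_\beta^{**})\le v(\cQ^{**})\le v(\cP_\infty^{**}).
\]
If the $f_t$ form a bounded subset of $X^*\times\R$, the constraints of $(\cP_\beta^{**})$ are the affine functions in the weak* closure of that set.

\begin{theo}\label{cluster}
For a Banach space $X$, the following are equivalent:
\begin{itemize}
\item[\rm(i)] $X$ contains no isomorphic copy of $\ell_1$.
\item[\rm(ii)] $v(\cP_\beta^{**})=v(\cP)$ for every stable program on $X$.
\item[\rm(iii)] $v(\cP_\beta^{**})=v(\cP)$ for every program on $X$ that has continuous affine data and countably many constraints, and satisfies {\rm(C1)}.
\end{itemize}
\end{theo}

\begin{proof}
Assume (i), and let $(\cP_\beta)$ be the program on $X$ with objective $f_0$ and constraints $f_{\cU}\le0$, $\cU\in\beta T$. It includes the constraints of $(\cP)$, and has the same feasible set because $f_{\cU}\le f$. Each map $\cU\mapsto f_{\cU}(x)$ is continuous, and $(X,\beta T)$ satisfies (b). By Theorem~\ref{main1},
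\[
\sv(\cP)\le\sv(\cP_\beta)=v(\cP_\beta^{**})\le v(\cP),
\]
which gives (ii). Proposition~\ref{suff} shows that (ii) implies (iii). Example~\ref{exl1} below shows that (iii) fails whenever (i) does.
\end{proof}

\section{Relationship with Haar duality}\label{sec5}

Theorem~\ref{main1} has consequences that do not mention the bidual. Assume that all the $f_t$ are proper. For finite $S\subset T$, let $(\cP_S)$ be the program that keeps only the constraints indexed by $S$. The Haar dual of $(\cP)$ is
\[
(\cD)\qquad\sup_{S\subset T\text{ finite},\ \lambda\in\R_+^S}\ \inf_{x\in X}\Big(f_0(x)+\sum_{t\in S}\lambda_tf_t(x)\Big).
\]

\begin{prop}\label{haar}
Let $(X,T)$ be admissible and $(\cP)$ be usc-indexed. If the sublevel sets of $f_0$ are bounded, then
\[
\sv(\cP)\le v(\cD)\le\sup_{S\subset T\text{ finite}}v(\cP_S)\le v(\cP).
\]
In particular, these four values coincide when $(\cP)$ is stable.
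\end{prop}

\begin{proof}
The second inequality is weak duality, and the third is clear. Let $\alpha>v(\cD)$. For finite $S\subset T$ and $\eps>0$, the program
\[
\inf\{f_0(x):\ f_t(x)\le\eps,\ t\in S\}
\]
satisfies the Slater condition, since $v(\cP)<+\infty$. By Lagrange duality for finitely many constraints \cite[Theorem~2.9.3]{Za02}, its value is either $-\infty$ or equal to $\inf_X(f_0+\sum_{t\in S}\lambda_t(f_t-\eps))$ for some $\lambda\in\R^S_+$. In both cases it is at most $v(\cD)$. So this program has a feasible point $x_{S,\eps}$ with $f_0(x_{S,\eps})<\alpha$.

Direct the pairs $(S,\eps)$ by increasing $S$ and decreasing $\eps$. The net $(x_{S,\eps})$ is bounded, so it has a $w^{**}$-cluster point $z$. Then $z\in F(\cP^{**})$ and $\overline f_0(z)\le\alpha$. Theorem~\ref{main1} gives $\sv(\cP)=v(\cP^{**})\le\alpha$.
\end{proof}

Karney's example, reproduced in \cite[Example~1.1]{HKL}, shows that the boundedness assumption cannot be dropped, even in $\R^2$.

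\section{The hypotheses are sharp}\label{sec6}

We first construct a program with an infinite gap for each pair that is not admissible. Recall that metrizable spaces and compact Hausdorff spaces are paracompact.

\begin{prop}\label{counter}
Let $T$ be a paracompact Hausdorff space such that $(X,T)$ is not admissible. Then there exist $x^*\in X^*$, $c>0$, and a usc-indexed family of $1$-Lipschitz sublinear functions $p_t:X\to\R$, $t\in T$, such that
\begin{equation}\label{dom}
x^*\le\sup_{t\in T}p_t\quad\text{on }X,
\end{equation}
and such that, for every nonempty finite $S\subset T$, some $x_S\in cB_X$ satisfies
\begin{equation}\label{net}
\langle x^*,x_S\rangle\ge1\quad\text{and}\quad p_t(x_S)\le0\ \text{ for all }t\in S.
\end{equation}
Consequently, the program
\begin{equation}\label{bad}
\inf\{-\langle x^*,x\rangle:\ p_t(x)-1\le0,\ t\in T\}
\end{equation}
satisfies {\rm(C1)}, and has $v(\cP)\ge-1$ and $v(\cP^{**})=-\infty$. If $T$ is not compact or $X$ is separable, the $p_t$ can be chosen linear, with $t\mapsto p_t(x)$ continuous for every $x$.
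\end{prop}

\begin{proof}
The space $X$ is not reflexive. We distinguish two cases.

\emph{Case 1: $T$ is not compact.} A paracompact Hausdorff space is normal, and it is compact if it is countably compact \cite[Section~5.1]{En}. So $T$ has an infinite closed discrete subset $\{t_1,t_2,\dots\}$. Tietze's theorem gives a continuous $\phi:T\to[1,+\infty)$ with $\phi(t_k)=k$.

Take the sequences of (T3) and put $a_k:=(x_1^*-x_k^*)/2\in B_{X^*}$. Then $\langle a_k,x_n\rangle$ equals $0$ for $k\le n$ and $1/4$ for $k>n$. Define $a_s$ for real $s\ge1$ by affine interpolation between consecutive integers, and set $p_t:=a_{\phi(t)}$. Let $x^*$ be a weak* cluster point of $(a_k)$. Then \eqref{dom} holds, and $\langle x^*,x_n\rangle=1/4$ for all $n$. We obtain \eqref{net} with $c=4$ by taking $x_S:=4x_n$, where $n\ge\max\phi(S)$.

\emph{Case 2: $T$ is compact.} Then $T$ is not scattered and $X$ contains a copy of $\ell_1$. By (T2), there is a continuous surjection $\phi:T\to[0,1]$. Let $Y$ be a separable closed subspace of $X$ containing a copy of $\ell_1$, with $Y=X$ if $X$ is separable. By (T4), there is a linear surjection $A:Y\to C[0,1]$ with $\|A\|\le1$. Define
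\[
p_t(x):=\inf_{y\in Y}\big\{(Ay)(\phi(t))+\|x-y\|\big\},\qquad x\in X.
\]
Since $\|A\|\le1$, we have $|p_t(x)|\le\|x\|$ on $X$ and $p_t(y)=(Ay)(\phi(t))$ on $Y$. Each $p_t$ is sublinear and $1$-Lipschitz, and $t\mapsto p_t(x)$ is usc as an infimum of continuous functions. If $Y=X$, then $p_t$ is linear and $t\mapsto p_t(x)$ is continuous.

As $\phi$ is onto, the functional $y\mapsto\int_0^1(Ay)(s)\,ds$ is dominated on $Y$ by the continuous sublinear function $\sup_tp_t$. The Hahn--Banach theorem extends it to some $x^*\in X^*$ satisfying \eqref{dom}. For each finite $N\subset[0,1]$, there is a continuous function on $[0,1]$ with values in $[0,2]$ that vanishes on $N$ and has integral at least $1$. The open mapping theorem therefore gives a constant $c$, independent of $N$, and points $y_N\in Y$ with
\begin{equation}\label{yN}
\|y_N\|\le c,\qquad Ay_N=0\text{ on }N,\qquad\int_0^1(Ay_N)(s)\,ds\ge1.
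\end{equation}
Then $x_S:=y_{\phi(S)}$ satisfies \eqref{net}.

It remains to examine \eqref{bad}. The supremum of its constraints is Lipschitz and equals $-1$ at $\theta$, so (C1) holds. By \eqref{dom}, $v(\cP)\ge-1$. Let $z$ be a $w^{**}$-cluster point of the bounded net $(x_S)$, directed by inclusion. By \eqref{net},
\begin{equation}\label{zbad}
\langle z,x^*\rangle\ge1\quad\text{and}\quad p_t^{**}(\lambda z)\le0\quad\text{for all }t\in T,\ \lambda>0.
\end{equation}
Thus every $\lambda z$ is feasible for $(\cP^{**})$, with objective value at most $-\lambda$.
\end{proof}

For $T=\mathbb N$, this gives a countable linear program with an infinite gap in every nonreflexive Banach space. In \cite[Example~3]{CHL}, a gap was obtained in nonreflexive dual spaces, with an uncountable index set. We can now prove the classification announced in the Introduction.

\begin{theo}\label{class}
For a Banach space $X$ and a nonempty paracompact Hausdorff space $T$, the following are equivalent:
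\begin{itemize}
\item[\rm(i)] $X$ is reflexive, or $T$ is compact and $X$ contains no copy of $\ell_1$, or $T$ is compact and scattered.
\item[\rm(ii)] $v(\cP^{**})=\sv(\cP)$ for every usc-indexed program.
\item[\rm(iii)] $v(\cP^{**})=v(\cP)$ for every usc-indexed program satisfying {\rm(C1)}.
\item[\rm(iv)] $(\sup_tf_t)^{**}=\sup_tf_t^{**}$ for every usc-indexed family of proper convex functions whose supremum is finite and continuous at some point.
\item[\rm(v)] $v(\cD)=v(\cP)$ for every usc-indexed program with proper data that satisfies {\rm(C1)} and whose objective has bounded sublevel sets.
\end{itemize}
\end{theo}

\begin{proof}
Statement (i) implies the others by Theorem~\ref{main1}, Corollary~\ref{suprule}, and Propositions~\ref{suff} and~\ref{haar}. Suppose that (i) fails, and take the data of Proposition~\ref{counter}. The program \eqref{bad} violates (iii), and also (ii) because it is stable. By \eqref{dom} and \eqref{zbad},
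\[
\Big(\sup_tp_t\Big)^{**}(z)\ge\langle z,x^*\rangle\ge1>0\ge\sup_tp_t^{**}(z),
\]
so (iv) fails. Finally, add $\I_{2cB_X}$ to the objective of \eqref{bad}. The new program still satisfies (C1) and has value at least $-1$. The points $2x_S$ show that $v(\cP_S)\le-2$ for every finite $S$. Hence $v(\cD)\le-2$, and (v) fails.
\end{proof}

The first of our examples completes the proof of Theorem~\ref{cluster}.

\begin{exam}\label{exl1}
Let $X$ contain a copy of $\ell_1$, and take $Y$, $A$ and $(y_N)$ as in Case 2 above. Let $(s_k)$ be dense in $[0,1]$, and let $a_k\in B_{X^*}$ extend the functional $y\mapsto(Ay)(s_k)$. By the Hahn--Banach theorem, $y\mapsto\int_0^1(Ay)(s)\,ds$ has an extension $x^*\in X^*$ with $x^*\le\sup_ka_k$. The linear program
\[
\inf\{-\langle x^*,x\rangle:\ \langle a_k,x\rangle-1\le0,\ k\ge1\}
\]
satisfies (C1) and has value at least $-1$.

For $\cU\in\beta\mathbb N$ we have $f_{\cU}=a_{\cU}-1$, where $a_{\cU}$ is the weak* limit of $(a_k)$ along $\cU$. On $Y$, this functional is $y\mapsto(Ay)(\lim_{\cU}s_k)$. Let $z$ be a $w^{**}$-cluster point of the net $(y_N)$. By \eqref{yN}, $\langle z,a_{\cU}\rangle=0$ for every $\cU$, while $\langle z,x^*\rangle\ge1$. Positive multiples of $z$ show that $v(\cP_\beta^{**})=-\infty$.
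\end{exam}

Next we apply Theorem~\ref{main2} to a program for which all three hypotheses of \cite[Theorem~6]{CHL} fail.

\begin{exam}
Let $T$ be uncountable, give $X:=c_0(T)\times\R$ the maximum norm, and put
\[
f_0(x,s):=s,\qquad f_t(x,s):=(1-x_t-s)^++\I_{\R_+}(x_t),\quad t\in T.
\]
Since $\inf_t|x_t|=0$ for $x\in c_0(T)$, we have $F(\cP)=\{(x,s):x\ge0,\ s\ge1\}$ and $v(\cP)=1$. There is no Slater point, and $\dom f$ has empty interior. In fact $F(\cP)$ has empty interior, so no description of it by convex inequalities satisfies (C1).

If $\rho(x,s)<\eps$, then $x_t\ge-\eps$ and $x_t+s\ge1-3\eps$ for all $t$. Hence $s\ge1-3\eps$ and $d((x,s),F(\cP))\le3\eps$. Thus (C3) holds, and Theorem~\ref{main2} gives
\[
v(\cQ^{**})=v(\cP_\infty^{**})=1.
\]
The reinforcement is necessary here. Indeed, $f_t^{**}$ is given on $\ell_\infty(T)\times\R$ by the same formula as $f_t$. If $\mathbf 1$ is the constant function $1$ on $T$, then $(\lambda\mathbf 1,1-\lambda)\in F(\cP^{**})$ for all $\lambda>0$, so $v(\cP^{**})=-\infty$.
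\end{exam}

Finally, neither half of (C1) is sufficient on its own for $v(\cP_\infty^{**})=v(\cP)$.

\begin{exam}
Let $X=\ell_1$, with unit vectors $e_k$, and let $f_0(x):=-\sum_kx_k$. Consider the two constraint systems
\[
f_k(x):=2^k|x_k|-1,\quad k\ge1,\qquad\text{and}\qquad f_k(x):=|x_k|,\quad k\ge1.
\]
The first satisfies the Slater condition and has $v(\cP)=-1$. The second has a Lipschitz supremum and $v(\cP)=0$.

Fix $\lambda>0$ and put $x^n:=\lambda(e_1+\dots+e_n)/n$, so that $\|x^n\|=\lambda$. For both systems, $x^n\in\dom f$ and $f_\infty(x^n)\le0$. Replacing the $k$th coordinate of $x^n$ by zero shows that $\rho_k(x^n)\le\lambda/n$. So $(x^n)$ satisfies \eqref{asy}, and $f_0(x^n)=-\lambda$. By Theorem~\ref{main2}, $v(\cP_\infty^{**})=-\infty$ in both cases.
\end{exam}

\section{Conclusions}\label{sec7}

\begin{enumerate}
\item For every index set and every Banach space, the value of $(\cP_\infty^{**})$ is the subvalue of $(\cP_\infty)$. The absence of a gap is therefore equivalent to a stability property formulated in $X$ alone.
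\item The Slater and continuity conditions of \cite{CHL} are one way of securing stability. A condition of Attouch--Br\'ezis type and a bounded regularity condition are two others. In each case the simpler relaxation $(\cQ^{**})$ is already exact.
\item Among paracompact index spaces, the alternatives (a)--(c) characterize when the plain relaxation is exact for all usc-indexed programs satisfying (C1). They also characterize the biconjugate supremum rule, and Haar duality for objectives with bounded sublevel sets.
\item The constraint on $f_\infty$ can always be replaced, in stable programs, by constraints on the cluster functions of the family if and only if $X$ contains no copy of $\ell_1$.
\item For separable $X$, the classification of exactness is unchanged if one considers only linear programs with weak*-continuous coefficients. For nonseparable $X$ and compact $T$, our counterexamples are only shown to be usc-indexed, and we do not classify the continuously indexed case.
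\end{enumerate}

\end{document}
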